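# Unsupervised Learning and Universal Communication without Random Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Misra and Weissman showed that the outputs of an unknown discrete memoryless channel can be clustered by message, provided that the unknown codebook is drawn i.i.d. at a rate below the mutual information. We remove the random codebook. On every channel of zero-error capacity zero, a single decoder that knows neither channel nor code comes within a constant factor of the optimal informed error probability of each individual code. The factor depends only on the channel, and this class of channels cannot be enlarged. On an arbitrary channel, the same decoder handles every code that tolerates one erasure well, and attains the random coding exponent for random codes. It also finds the blocklength, unless the output block splits into shorter i.i.d. blocks. For $M$ codewords of known length $n$, training on $\omega(nM)$ blocks suffices, while $o(nM)$ blocks do not suffice in general.**

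## I. Introduction

The universal pattern decoder of Misra and Weissman [1] is told nothing about the channel, the rate, the blocklength or the codewords. It does rely on how the codewords were produced: all of their letters must be independent draws from one distribution. Algebraic, sparse-graph and expurgated codes are not of this kind.

Suppose that the decoder knows only the following:

- A1 The encoder uses some fixed block code, of unknown length and size, over an unknown finite alphabet.
- A2 The messages are i.i.d. with an unknown distribution, which need not be uniform.
- A3 The channel is an unknown discrete memoryless channel (DMC).

If an informed receiver could decode, can this one still cluster?

### A. Unsupervised Learning via Decodability

In statistical terms, an output block is a sample from a mixture of product distributions, possibly with exponentially many components. The question is whether a small Bayes error alone makes such a mixture clusterable.

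Some restriction is needed, and [1] describes the random codebook as necessary. For example, a fair bit in the output might be a noiseless message bit, or it might be pure noise. We show that ambiguities of this kind require two channel inputs that can never be confused. When there is no such pair, that is, when the zero-error capacity vanishes, decodability suffices. The noisy binary symmetric, erasure and Z channels all qualify.

### B. Universal Pattern Decoding

As in [1], the goal is the *pattern* [2] of the messages, meaning the message sequence up to renaming. Our decoder fits a channel and a code to the data, and penalizes explanations that would themselves be hard to decode. The main step is a stability theorem: two decodable explanations of nearly the same output law define nearly the same clusters. Its constant depends on neither the blocklength nor the number of codewords.

### Related Work

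The closest result is [1, Theorem 1]. It gives vanishing error for i.i.d. codebooks from an infinite output stream, with no rate of decay. Its construction draws on a table of at least $2^{nR(m-1)}$ output blocks, where $m\approx\log n$. Raman and Varshney [3] use partition information to cluster and register random images. Chachamovitz and Weinberger [4] bound clustering error exponents for a fixed number of random sequences with known statistics.

Classical universal decoding [5], [6] assumes a known codebook and compares errors averaged over an ensemble. Blind code identification assumes a known family of codes; see [7].

Romanov, Bendory and Ordentlich [8] show that channel capacity governs the learning of Gaussian mixtures with random centers. They suggest that the decodability of the centers may be what matters in general. Our result is a statement of this kind for discrete channels, and our sample lower bound uses the mutual information method, as theirs does.

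Identifiability theorems for mixtures of product distributions typically assume generic parameters [9], or separation together with more coordinates than components [10]. Neither is assumed here. Our estimation step is the minimum complexity method of Barron and Cover [11], with one added penalty.

## II. Preliminaries

### A. Problem Setting

Fix a finite output alphabet $\mathcal Y$. A *model* of blocklength $n$ consists of a DMC with a finite input alphabet, a finite list of codewords (repetitions allowed), and a positive probability for each message.

The true model $\theta^*$ has channel $W$, codewords $x_1,\dots,x_M$ and message probabilities $\pi_i$. Put
$$P_i=W^n(\cdot|x_i),\qquad p_i=\pi_iP_i,\qquad P=\sum_i p_i,$$
and let $P_{i,t}$ be the $t$th marginal of $P_i$. The stream $Y^\infty$ is the concatenation of i.i.d. blocks $Y_{(1)},Y_{(2)},\dots$ with law $P$.

A generic model $\theta$ has channel $V$ and message probabilities $\tau_j$. The quantities $Q_j,q_j,Q,Q_{j,t}$ are defined in the same way. Its maximum a posteriori (MAP) decoder $\phi_\theta(y)$ returns the smallest $j$ maximizing $q_j(y)$.

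Write $y^{t\to a}$ for $y$ with its $t$th symbol replaced by $a$. The set $\{y^{t\to a}:a\in\mathcal Y\}$ is the *line* through $y$ in direction $t$. Let $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. The letter $c$ denotes an absolute constant and $C_W$ a constant depending only on $W$. Both may change between occurrences.

### B. Performance Evaluation

*Definition 1:* A **pattern decoder** is a map $\phi:\mathcal Y^n\to\mathbb N$, and its nonempty level sets are its *cells*. With $(I,Y)$ a fresh message and its output block, the **pattern error** is
$$e(\phi)=\min_{L:\mathbb N\to\mathbb N\text{ one-to-one}}\Pr\big(L(\phi(Y))\ne I\big).$$
A **universal pattern decoder** computes a blocklength $\hat n$ and a pattern decoder $\phi_U$ from $Y^\infty$ alone.

Both merging and splitting of clusters count as errors. Since $\mathcal Y^n$ has finitely many partitions, the strong law applies to all of them at once. Hence, when $\hat n=n$, $e(\phi_U)$ almost surely bounds the long-run pattern error rate used in [1].

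*Definition 2:* A model is **primitive** if its output law is not of the form $P_0^{\otimes k}$ with $k\ge2$.

The stream of a non-primitive model is already i.i.d. in shorter blocks, so it does not single out $n$. For example, the codes $\mathcal C$ and $\mathcal C\times\mathcal C$ produce the same stream.

### C. Fragility

The MAP error of $\theta$, and its MAP error when the $t$th output symbol is erased, are
$$\varepsilon(\theta)=\sum_y\Big(Q(y)-\max_jq_j(y)\Big),\qquad \varepsilon_t(\theta)=\sum_{\ell}\Big(Q(\ell)-\max_jq_j(\ell)\Big),$$
where $\ell$ runs over the lines in direction $t$. The *overlap* of a channel is
$$v(V)=\min_{x,x'}\sum_a\min\{V(a|x),V(a|x')\}.$$
It is positive exactly when the zero-error capacity is zero.

*Definition 3:* The **fragility** of $\theta$ is
$$\rho(\theta)=\min\Big\{\frac{\varepsilon(\theta)}{v(V)},\ \sum_{t=1}^n\varepsilon_t(\theta)\Big\},$$
where the first term is $+\infty$ if $v(V)=0$.

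Always $\varepsilon(\theta)\le\rho(\theta)$. We abbreviate $\varepsilon^*=\varepsilon(\theta^*)$ and $\rho^*=\rho(\theta^*)$.

### D. Statement of Results

*Theorem 1:* There is a universal pattern decoder such that, for every DMC $W$ and every primitive model over $W$, with probability one $\hat n=n$ and
$$\varepsilon^*\le e(\phi_U)\le C_W\,\rho^*.\tag{1}$$
Moreover:

(a) If $W$ has zero-error capacity zero, then $e(\phi_U)\le C_W\,\varepsilon^*$.

(b) Let $W$ be arbitrary. Draw $\lceil2^{nR}\rceil$ equiprobable codewords with i.i.d. letters from $p_X$, where $0<R<I(X;Y)$. With probability one, for all large $n$ the model is primitive and
$$e(\phi_U)\le C_W\,n^3\,2^{-nE_r(R)},$$
where $E_r(R)>0$ is Gallager's random coding exponent for $p_X$.

Part (b) contains the theorem of [1]. That paper also asks for at most $M$ labels. To meet this requirement, keep the fewest cells whose total probability is at least $1-1/n$, and merge the rest into one of them. Once $e(\phi_U)\le1/n$, at most $M$ cells are kept, and the error grows by at most $1/n$.

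*Theorem 2:* For each $n$ and $N\ge2$ there is a pattern decoder $\phi_N$, computed from $Y_{(1)},\dots,Y_{(N)}$ alone, with the following property. For every model of blocklength $n$, primitive or not, and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$e(\phi_N)\le C_W\Big(\rho^*+\frac{M(n+\ln N)+\ln(1/\delta)}N\Big).$$

For codes of bounded rate and fixed $\delta$, the second term vanishes as soon as $N/(nM)\to\infty$.

Both theorems rest on a deterministic statement. Let $w$ be the smallest positive entry of $W$. Let $\Delta$ be the smallest sup-norm distance between unequal rows of $W$, with $\Delta=1$ if all rows agree. Put $\gamma=\min\{w,\Delta\}/100$.

*Theorem 3:* For every model $\theta$ with the same blocklength as $\theta^*$, whatever its channel and size,
$$e(\phi_\theta)\le c\,\gamma^{-3}\big(\rho^*+\rho(\theta)+H^2(P,Q)\big).$$

Neither the channel condition in Theorem 1(a) nor the training length in Theorem 2 can be improved in general.

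*Theorem 4:* In both parts, messages are uniform.

(a) Let $W$ have positive zero-error capacity. There are a channel $V$ of zero-error capacity zero and two sequences of codes, one over $W$ and one over $V$, with positive rates, exponentially small MAP errors and identical output laws. The pattern errors of any $\phi$ for the two codes sum to at least $1-2^{-\lfloor n/2\rfloor}$.

(b) There is a channel $W$ of zero-error capacity zero such that, for every $\lambda_n=o(n)$, there are sizes $M_n$ with the following property. For any decoder trained on at most $\lambda_nM_n$ blocks, even one given $W$, $n$ and $M_n$, some codes of size $M_n$ have $\varepsilon^*\to0$ and $\Pr(e(\phi)>1/4)\to1$.

## III. Scheme Description and Performance

The decoder has three stages. It finds the blocklength, selects a model $\hat\theta_N$ from the first $N$ blocks, and decodes with $\phi_N=\phi_{\hat\theta_N}$. On an infinite stream, $\phi_U$ is the first partition of $\mathcal Y^{\hat n}$, in a fixed order, that $\phi_N$ induces for infinitely many $N$.

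Each stage has its own guarantee:

1) Sec. III-A shows that the blocklength is found.
2) Sec. III-B shows that $\hat\theta_N$ has small fragility and nearly the right output law.
3) Secs. III-C and III-D prove Theorem 3, so any such model gives nearly the right clusters.

Sec. III-E combines them.

### A. Blocklength Estimation

The law of the stream is almost surely a function of the stream. Indeed, for $r\ge\max\{n,k\}$, the words of length $k$ starting at positions $1,r!+1,2r!+1,\dots$ are i.i.d. copies of the first $k$ symbols. Take their limiting frequencies and let $r\to\infty$.

Call $k$ a *period* if, under this law, consecutive blocks of length $k$ are i.i.d. Following the idea of [1], let $\hat n$ be the least period.

*Lemma 5:* For a primitive model, $\hat n=n$ with probability one.

*Proof:* Let $d=\gcd(n,\hat n)$, and choose integers $r,s\ge0$ with $rn+d=s\hat n$. The symbols after position $s\hat n$ are independent of the earlier ones and have the law of the whole stream. Deleting the first $rn$ symbols preserves the law, so the same holds after position $d$. Thus $d$ is a period, and $\hat n=d$ divides $n$. Primitivity gives $\hat n=n$. ∎

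*Lemma 6:* The random model of Theorem 1(b) is primitive except with probability exponentially small in $n$.

*Proof:* If the model is not primitive, then $P$ is the product $P'\otimes P''$ of its marginals across some cut $n=n_1+n_2$ with $n_1,n_2\ge n/3$. Fix such a cut and a number $J\in(R,I(X;Y))$.

Say that a codeword $x$ *passes part $k$* of $y$ if the sum of $\log_2\big(W(y_t|x_t)/p_Y(y_t)\big)$ over that part is at least $n_kJ$. Let $A$ be the set of $y$ for which some codeword passes both parts. By Hoeffding's inequality, $\mathbb E\,P(A^c)$ is exponentially small.

A sample of $P'\otimes P''$ joins parts of two independent transmissions, whose messages coincide with probability $1/M$. By Markov's inequality, a codeword part drawn independently of the received word passes with probability at most $2^{-n_kJ}$. If the two messages differ, this applies to one part of each transmitted codeword, and to both parts of every other codeword. Hence
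$$\mathbb E\,(P'\otimes P'')(A)\le M^{-1}+2\cdot2^{-nJ/3}+M2^{-nJ}.$$
If $P=P'\otimes P''$, then $P(A^c)+(P'\otimes P'')(A)=1$. Markov's inequality and a union bound over cuts finish the proof. ∎

### B. Model Estimation

A *candidate* is a model described by a list of nonnegative integers. The list gives the input alphabet size, the number of messages, weights for the channel entries, positive weights for the messages, and the codeword letters. The weights are normalized to obtain probabilities.

Let $\Gamma(\theta)$ be the sum of $\ln((r+1)(r+2))$ over the entries $r$ of the list. The first two entries determine the length of the list, and $\sum_{r\ge0}\frac1{(r+1)(r+2)}=1$. Therefore $\sum_\theta e^{-\Gamma(\theta)}\le1$. Define
$$\hat\theta_N=\operatorname*{argmin}_\theta\Big\{-\sum_{s=1}^N\ln Q(Y_{(s)})+N\rho(\theta)+2\Gamma(\theta)\Big\},\tag2$$
breaking ties in a fixed order. The minimum exists because all three terms are nonnegative and $\Gamma$ has finite sublevel sets. Let $\hat Q$ be the output law of $\hat\theta_N$.

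*Lemma 7:* If $N\ge\max\{M,2\}$, then with probability at least $1-\delta$,
$$\rho(\hat\theta_N)+H^2(P,\hat Q)\le3\rho^*+\frac{C_WM(n+\ln N)+2\ln(1/\delta)}N.$$

*Proof:* For each candidate,
$$\mathbb E\prod_s\sqrt{Q(Y_{(s)})/P(Y_{(s)})}=\big(1-H^2(P,Q)/2\big)^N\le e^{-NH^2(P,Q)/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ all candidates satisfy
$$NH^2(P,Q)\le\sum_s\ln\frac{P(Y_{(s)})}{Q(Y_{(s)})}+2\Gamma(\theta)+2\ln\frac1\delta .$$
On this event, (2) gives, for any candidate $\theta^\circ$,
$$N\big(\rho(\hat\theta_N)+H^2(P,\hat Q)\big)\le\sum_s\ln\frac{P(Y_{(s)})}{Q^\circ(Y_{(s)})}+N\rho(\theta^\circ)+2\Gamma(\theta^\circ)+2\ln\frac1\delta.\tag3$$

Let $\theta^\circ$ have the true codewords, channel weights $\lceil nNW(a|x)/w\rceil$ and message weights $\lceil NM\pi_i\rceil$. Then $\Gamma(\theta^\circ)\le C_WM(n+\ln N)$. Each entry of its channel $V^\circ$ is within a factor $1+1/(nN)$ of the corresponding entry of $W$, and
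$$\frac{\pi_i}{1+1/N}\le\tau_i^\circ\le\pi_i+\frac1{NM}.$$
Thus $Q^\circ\ge e^{-2/N}P$, and the sum in (3) is at most $2$.

Using the true MAP decoders on $\theta^\circ$ gives $\varepsilon(\theta^\circ)\le e^{1/N}(\varepsilon^*+1/N)$, and likewise for each $\varepsilon_t$. Also $v(V^\circ)\ge e^{-1/N}v(W)$. Hence $\rho(\theta^\circ)\le3\rho^*+C_Wn/N$. Substitute these bounds into (3). ∎

### C. Resampling One Symbol

If two models attribute a word to different product laws, resampling a coordinate in which these laws differ will expose a defect. However, each word lies on $n$ lines, so one defect might be counted $n$ times. We avoid this loss by always resampling the *last* differing coordinate. The next lemma isolates the argument.

Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product law on $\mathcal Y^n$. Call a symbol $a$ *heavy* at $t$ if $\mu_t(a)>\gamma$, and *light* otherwise.

*Lemma 8:* Suppose that sets $E_t^0,E_t^1,E_t^2$, disjoint sets $G_t$ $(1\le t\le n)$, and a set $U$ satisfy:

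- R1 If $s<t$, $k\in\{0,1\}$ and $y\in E_s^k$, then $y_t$ is heavy, and $y^{t\to a}\in E_s^{k+1}$ for every $a$ that is heavy at $t$.
- R2 $G_t\subset E_t^0$, and $G_t\cap E_s^2=\emptyset$ for $s<t$.
- R3 $U$ contains every $E_t^1$ and every word with a light symbol.

Then for each $K>0$ there are subsets $G_t'\subset G_t$ such that
$$\sum_t\mu(G_t\setminus G'_t)\le\frac{2\mu(U)}{\gamma K}\tag4$$
and, for every $f\ge0$,
$$\sum_t\sum_{y\in G_t'}\mu(y)\sum_a\mu_t(a)f(y^{t\to a})\le(2K+3)\sum_u\mu(u)f(u).\tag5$$

*Proof:* For $y\in G_t$, let $h(y)$ count the $s<t$ such that $y_s$ is heavy and $y^{s\to a}\in E_s^1$ for some heavy $a$. Let $\Lambda_t=\sum_{s>t}\mu_s(\text{light symbols})$. Set $G'_t=\{y\in G_t:h(y)\le K\}$ if $\Lambda_t\le K$, and $G'_t=\emptyset$ otherwise.

To prove (4), send each pair $(y,s)$ counted by $h$ to one such word $u=y^{s\to a}\in E_s^1\subset U$. Suppose that $(y,s)$ and $(\tilde y,\tilde s)$, with $s<\tilde s$, are sent to the same $u$. Then $\tilde y$ arises from $u\in E_s^1$ by placing a heavy symbol at $\tilde s$, so $\tilde y\in E_s^2$ by R1. This contradicts R2.

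All pairs sent to $u$ therefore share one $s$. Their words lie on a single line, whose mass is at most $\mu(u)/\gamma$. Hence $\sum_y\mu(y)h(y)\le\mu(U)/\gamma$, and the words with $h>K$ have mass at most $\mu(U)/(\gamma K)$.

Next let $t_0$ be the largest $t$ with $\Lambda_t>K$, if there is one. By R1 and R2, the words of $\bigcup_{t\le t_0}G_t$ have no light symbol after $t_0$. This event has probability at most $e^{-K}$, and its complement lies in $U$. Its probability is therefore at most $\mu(U)/(e^K-1)\le\mu(U)/K$. This proves (4).

For (5), interchange the old and new symbols. The left side becomes
$$\sum_u\mu(u)f(u)\sum_t\mu_t\{a:u^{t\to a}\in G'_t\}.$$
Fix $u$. Light symbols $a$ contribute at most $K+1$ to the inner sum, since only indices with $\Lambda_t\le K$ occur. Heavy symbols contribute at most $|T|$, where $T$ is the set of $t$ with $u^{t\to a_t}\in G'_t$ for some heavy $a_t$.

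If $T\ne\emptyset$, put $s_0=\min T$, $t=\max T$ and $y=u^{t\to a_t}$. Applying R1 to $u^{s_0\to a_{s_0}}\in E_{s_0}^0$ shows that $u_s$ is heavy for all $s>s_0$. So for $s\in T$ with $s_0<s<t$, the symbol $y_s=u_s$ is heavy, and
$$y^{s\to a_s}=(u^{s\to a_s})^{t\to a_t}\in E_s^1.$$
Thus $|T|-2\le h(y)\le K$, and (5) follows. ∎

### D. Decoding Rule

We now prove Theorem 3. Put
$$\eta=1/100,\qquad \xi=\rho^*+\rho(\theta)+H^2(P,Q).$$
Write $i(y)=\phi_{\theta^*}(y)$ and $j(y)=\phi_\theta(y)$, and regard $m(y)=\max\{P(y),Q(y)\}$ as a measure. Let $g=(P-Q)^2/(P+Q)^2\in[0,1]$, with $g=0$ where $m=0$. Since $(\sqrt P+\sqrt Q)^2\le2(P+Q)$,
$$\sum_y(P+Q)g\le2H^2(P,Q).\tag6$$

Call $y$ *clear* if
$$\min\{p_{i(y)}(y),\,q_{j(y)}(y)\}\ge(1-\eta)m(y)>0.$$
At a clear word, every other $p_i(y)$ or $q_j(y)$ is at most $\eta m(y)$. This is less than one eighth of either leading term.

If $y$ is not clear and $m(y)>0$, then one of $P-p_{i(y)}$, $Q-q_{j(y)}$ and $|P-Q|$ exceeds $\eta m/2$ at $y$. In the last case $(P+Q)g\ge\eta^2m/8$. Summing over $y$ and using (6),
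$$\zeta:=m(\text{words that are not clear})+\varepsilon^*+\varepsilon(\theta)\le c\,\xi.\tag7$$

Let $d(i,j)$ be the largest $t$ with $\|P_{i,t}-Q_{j,t}\|_\infty>\gamma$, or $0$ if there is none. Because $w\ge100\gamma$, the following holds.

> (∗) For $t>d(i,j)$, the heavy symbols of $P_{i,t}$ and those of $Q_{j,t}$ both form exactly the support of $P_{i,t}$. On this support, $Q_{j,t}/P_{i,t}\in[1-\eta,1+\eta]$.

A clear word is *matched* if $d(i(y),j(y))=0$, and *unmatched* otherwise. Let $F$ be the $m$-mass of the unmatched words. Let $A_i$ be the set of matched words with $i(y)=i$, and $A'_j$ the set of matched words with $j(y)=j$.

If the output of message $i$ falls outside $A_i$, then either MAP decoding fails or the output is not a matched word. The same holds in $\theta$. Therefore
$$\sum_ip_i(A_i^c)\le\zeta+F,\qquad\sum_jq_j\big((A'_j)^c\big)\le\zeta+F.\tag8$$

*Lemma 9:* $F\le c\,\gamma^{-3}\xi$.

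*Proof:* For each $i$, apply Lemma 8 with $\mu=P_i$, $K=16/\gamma$, $U=A_i^c$ and
$$E_t^k=\{y:\ q_j(y)\ge2^{-k-1}p_i(y)>0\text{ for some $j$ with }d(i,j)=t\},$$
$$G_t=\{y\text{ clear}:\ i(y)=i,\ d(i,j(y))=t\}.$$
For each $j$, apply it with $\mu=Q_j$, the same $K$, $U=(A'_j)^c$ and
$$E_t^k=\{y:\ p_i(y)\ge2^{-k-1}q_j(y)>0\text{ for some $i$ with }d(i,j)=t\},$$
$$G_t=\{y\text{ clear}:\ j(y)=j,\ d(i(y),j)=t\}.$$

We check the hypotheses in both settings. A pair $(i,j)$ witnessing $y\in E_s^k$ has $p_i(y),q_j(y)>0$. By (∗), $y_t$ is heavy for $t>s$, and another heavy symbol there changes $q_j/p_i$ by a factor less than $2$. This gives R1.

At a clear word only the leading terms are within a factor $8$ of each other, which gives R2. For the same reason, a word outside $U$ lies in no $E_t^1$. By (∗), such a word has no light symbol. This gives R3.

Let $G$ be the set of unmatched words $y$ retained in both the application for $i(y)$ and the application for $j(y)$. At a clear word, $m$ is at most twice either leading term. So by (4) and (8), the other unmatched words have $m$-mass at most $(\zeta+F)/2$. Consequently
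$$F\le2m(G)+\zeta.\tag9$$

For $y\in G$ write $i=i(y)$, $j=j(y)$ and $t=d(i,j)$, and let $\ell$ be the line through $y$ in direction $t$. Put
$$\langle f\rangle_y=\sum_aP_{i,t}(a)f(y^{t\to a}),\qquad\langle f\rangle'_y=\sum_aQ_{j,t}(a)f(y^{t\to a}).$$
With $K'=2K+3$, inequality (5) gives, for any functions $f_i\ge0$,
$$\sum_{y\in G}p_{i(y)}(y)\langle f_{i(y)}\rangle_y\le K'\sum_i\sum_up_i(u)f_i(u).\tag{10}$$
The analogous bound holds for $q_j$ and $\langle\cdot\rangle'$. Set $\alpha=\gamma^2/32$ and divide $G$ into three cases.

*Case 1: $P(\ell)-p_i(\ell)>\alpha p_i(\ell)$.* We bound the mass of these words in two ways, one for each term of the fragility. Both use the fact that nonnegative numbers $r_i$ with sum $r$ satisfy
$$\sum_i\min\{r_i,r-r_i\}\le2(r-\max_ir_i).\tag{11}$$

First, $p_i(\ell)\le\alpha^{-1}\min\{p_i(\ell),P(\ell)-p_i(\ell)\}$. Summing over messages, lines and directions shows that $\sum p_{i(y)}(y)$ over Case 1 is at most $2\alpha^{-1}\sum_t\varepsilon_t(\theta^*)$.

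Second, suppose $v(W)>0$. Take $f_i=\min\{1,(P-p_i)/p_i\}$, with $f_i=0$ where $p_i=0$. On $\ell$, the measure $P-p_i$ equals $P(\ell)-p_i(\ell)$ times a mixture $\bar W$ of rows of $W$. By concavity of the minimum,
$$\langle f_i\rangle_y\ge\sum_a\min\{P_{i,t}(a),\alpha\bar W(a)\}\ge\alpha\,v(W).$$
By (10) and (11), the same sum is at most $2K'\varepsilon^*/(\alpha v(W))$.

Taking the better bound, Case 1 has $m$-mass at most $4K'\rho^*/\alpha$.

*Case 2: $Q(\ell)-q_j(\ell)>\alpha q_j(\ell)$.* The same argument, applied to $\theta$, bounds the $m$-mass by $4K'\rho(\theta)/\alpha$.

*Case 3: neither inequality holds.* The conditional laws $\bar P=P(\cdot|\ell)$ and $\bar Q=Q(\cdot|\ell)$ are within total variation distance $\alpha$ of $P_{i,t}$ and $Q_{j,t}$, respectively. Since $t=d(i,j)$, the distance between $\bar P$ and $\bar Q$ is at least $\gamma-2\alpha\ge\gamma/2$.

Let $m_\ell=\max\{P(\ell),Q(\ell)\}$. If $m_\ell=P(\ell)$, then $P-Q\ge m_\ell(\bar P-\bar Q)$ on $\ell$, and the other case is symmetric. Thus $\sum_{u\in\ell}|P-Q|\ge m_\ell\gamma/2$. By Cauchy–Schwarz,
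$$m_\ell\,(\mathbb E_{\bar P}\,g+\mathbb E_{\bar Q}\,g)\ge\sum_{u\in\ell}(P+Q)g\ge\frac{(m_\ell\gamma/2)^2}{2m_\ell}=4\alpha m_\ell.$$
Hence $\langle g\rangle_y+\langle g\rangle'_y\ge2\alpha$, which implies
$$m(y)\le\alpha^{-1}\big(p_i(y)\langle g\rangle_y+q_j(y)\langle g\rangle'_y\big).$$
By (10), its analogue and (6), Case 3 has $m$-mass at most $2K'H^2(P,Q)/\alpha$.

Altogether $m(G)\le4K'\xi/\alpha\le c\gamma^{-3}\xi$. Now use (7) and (9). ∎

It remains to turn matched words into a one-to-one labeling. The issue is to rule out that $\theta$ splits a true cluster.

*Lemma 10:* $e(\phi_\theta)\le(1+2/\eta)(\zeta+F)$.

*Proof:* If $y,y'\in A'_j$, corresponding marginals of $P_{i(y)}$ and $P_{i(y')}$ are within $2\gamma<\Delta$ of each other, so the two laws are equal. Among messages with the same law, our tie-breaking rule lets $\phi_{\theta^*}$ select only one on $\{P>0\}$. Hence each nonempty $A'_j$ lies in a single set $A_{L(j)}$.

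Call $j$ *solid* if $Q_j(A'_j)\ge1-\eta$. We claim that
$$P_{L(j)}(A'_j)>1/2\quad\text{for every solid }j.\tag{12}$$

Put $i=L(j)$, and let $\nu$ be $Q_j$ conditioned on the support of $P_i$. Then $\nu$ is a product law with the same support as $P_i$, and $\nu(A'_j)\ge1-\eta$. On that support write
$$f=\ln(\nu/P_i)=\sum_tf_t,\qquad f_t=\ln(\nu_t/P_{i,t}).$$
By (∗), each $f_t$ varies by at most $3\eta$. Since $\mathbb E_\nu e^{-f_t}=1$, also $|f_t|\le3\eta$. Moreover, $f$ differs from $\ln(q_j/p_i)$ by a constant. On $A'_j$ it therefore varies by at most $-2\ln(1-\eta)\le3\eta$.

We use a standard fourth-moment argument. Let $Z=f(Y')-f(Y'')$, where $Y',Y''$ are independent with law $\nu$, and let $\sigma^2=\mathbb EZ^2$. Then $\Pr(|Z|>3\eta)\le2\eta$. Also, $Z$ is a sum of independent symmetric terms bounded by $3\eta$, so $\mathbb EZ^4\le3\sigma^4+9\eta^2\sigma^2$. By Cauchy–Schwarz,
$$\sigma^2\le9\eta^2+\sqrt{2\eta\,\mathbb EZ^4}.$$
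If $\sigma^2\ge18\eta^2$, these bounds give $1/2\le\sqrt{7\eta}$, which is false. Thus $\sum_t\operatorname{Var}_\nu f_t=\sigma^2/2<9\eta^2$.

Since $\operatorname{Var}_\nu e^{-f_t}\le e^{6\eta}\operatorname{Var}_\nu f_t\le2\operatorname{Var}_\nu f_t$,
$$\mathbb E_\nu e^{-2f}=\prod_t\big(1+\operatorname{Var}_\nu e^{-f_t}\big)\le e^{18\eta^2}\le2.$$
A last application of Cauchy–Schwarz gives
$$P_i\big((A'_j)^c\big)=\mathbb E_\nu\big[e^{-f}\mathbf 1_{(A'_j)^c}\big]\le\sqrt{2\eta}<1/2,$$
proving (12).

The sets $A'_j$ are disjoint, so (12) makes $L$ one-to-one on the solid indices. Extend this restriction to a one-to-one map on $\mathbb N$. An error then requires either $Y\notin A_I$, or $Y\in A'_j$ for some $j$ that is not solid.

By (8), the first event has probability at most $\zeta+F$, and the indices that are not solid satisfy $\sum\tau_j\le(\zeta+F)/\eta$. Finally, $P(A'_j)\le2q_j(A'_j)\le2\tau_j$. ∎

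Lemmas 9 and 10, with (7), prove Theorem 3.

### E. Proofs of Theorems 1 and 2

Theorem 2 is trivial for $N<M$. Otherwise it follows from Lemma 7 and Theorem 3 applied to $\hat\theta_N$.

For Theorem 1, Lemma 5 gives $\hat n=n$. Taking $\delta=N^{-2}$ in Theorem 2, the Borel–Cantelli lemma gives $\limsup_Ne(\phi_N)\le C_W\rho^*$ almost surely. Every partition that occurs infinitely often therefore obeys the upper bound in (1). The lower bound is the optimality of MAP decoding. Part (a) follows from $\rho^*\le\varepsilon^*/v(W)$.

For part (b), let
$$E_0(s)=-\log_2\sum_a\Big(\sum_xp_X(x)W(a|x)^{1/(1+s)}\Big)^{1+s},\qquad E_r(R)=\max_{0\le s\le1}\{E_0(s)-sR\}.$$
Gallager [12, Sec. 5.6] proves that $M$ equiprobable i.i.d. codewords of length $k$ have mean maximum likelihood error at most $(M-1)^s2^{-kE_0(s)}$ for $0\le s\le1$. In addition, $E_0(s)\le sI(X;Y)$, and $E_r(R)>0$ for $R<I(X;Y)$.

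Taking $k=n-1$ bounds each $\mathbb E\,\varepsilon_t(\theta^*)$, so $\mathbb E\rho^*\le n|\mathcal Y|2^{-nE_r(R)}$. By Markov's inequality, $\rho^*\le n^3|\mathcal Y|2^{-nE_r(R)}$ except with probability at most $n^{-2}$. Lemma 6, the Borel–Cantelli lemma and (1) complete the proof. ∎

## IV. Converse Results

### A. Positive Zero-Error Capacity

*Proof of Theorem 4(a):* Let inputs $0$ and $1$ of $W$ have disjoint output supports. Define $V$ on $\{0,\star\}$ by
$$V(\cdot|0)=W(\cdot|0),\qquad V(\cdot|\star)=\tfrac12W(\cdot|0)+\tfrac12W(\cdot|1).$$
Then $v(V)=1/2$, and $V$ has positive Shannon capacity.

Take a code for $V$ of length $k=\lfloor n/2\rfloor$ and size $M$, with positive rate and exponentially small error. Append to each codeword its complement, with $0$ and $\star$ exchanged, and a final $0$ if $n$ is odd. Each codeword now has exactly $k$ stars.

Form a code of size $M2^k$ over $W$ by filling the stars with bits in all possible ways. The two codes have the same output law. Once the original message is known, the filled bits can be read without error, so the MAP error of the second code is no larger than that of the first.

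Let $e_V$ and $e_W$ be the two pattern errors of $\phi$. Some set of at most $M$ cells has total probability at least $1-e_V$. For the second code, each of these cells contributes at most $1/(M2^k)$ to the probability of correct decoding. Hence $1-e_W\le2^{-k}+e_V$. ∎

### B. Training Length

*Proof of Theorem 4(b):* Let $W$ add a fair bit to its input modulo $3$, so that $v(W)=1/2$. We may assume $\lambda_n\ge1$. Put $\beta=\lambda_n/n$ and $M=\lceil\beta(3/2)^n\rceil$, and draw the codebook $\mathcal C$ uniformly. A wrong codeword is compatible with the output with probability $(2/3)^n$, so $\mathbb E\varepsilon^*\le\beta\to0$.

The blocks are i.i.d. given $\mathcal C$, and each is marginally uniform. By Jensen's inequality, for $N\le\lambda_nM$,
$$I(\mathcal C;Y_{(1)},\dots,Y_{(N)})\le N\,\mathbb E\ln\big(3^nP(Y)\big)\le N\ln(1+1/\beta)=o(nM).\tag{13}$$

Fix a deterministic $\phi$. Call a cell *small* if it has at most $4\cdot3^n/M\le4n2^n$ words. Call $x$ *captured* if $W^n(B|x)\ge1/2$ for some small cell $B$.

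Let $Y,Y'$ be conditionally independent outputs of a uniform $x$. Then $\Pr(Y'=y'|Y=y)=2^{-n-d}$, where $d$ is the Hamming distance between $y$ and $y'$. The distance between $Y$ and $Y'$ is binomial $(n,1/2)$. Splitting at distance $n/4$ gives, for large $n$,
$$\Pr(x\text{ captured})\le4\Pr(Y,Y'\text{ share a small cell})\le4\big(e^{-n/8}+4n2^{-n/4}\big)\le e^{-n/10}.$$

If $e(\phi)\le1/4$, at least $M/2$ messages put probability at least $1/2$ on their own cells, and these cells are distinct. At most $M/4$ cells are not small, so at least $M/4$ codewords are captured. For large $n$, this has probability at most $2^Me^{-nM/40}\le e^{-nM/50}$.

Now let $\phi$ be trained on the data, and put $\kappa=\Pr(e(\phi)\le1/4)$. Compare the joint law of $(\mathcal C,\phi)$ with the product of its marginals. Data processing for relative entropy gives
$$\kappa\,nM/50-\ln2\le I(\mathcal C;\phi).$$
By (13), $\kappa\to0$. By Markov's inequality, some codebook has both $\varepsilon^*\le3\beta$ and $\Pr(e(\phi)\le1/4\mid\mathcal C)\le3\kappa$. ∎

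## V. Remarks

On a channel of zero-error capacity zero, and with the blocklength given, ignorance of the code and the channel costs only a constant factor in error probability. Every reliable sequence of codes can therefore be clustered, however slowly its error decays and however close its rate is to capacity. Each sequence also keeps its own error exponent. This applies, for example, to expurgated codes, whose exponent can exceed that of random coding.

The results have limits. The search in (2) is exhaustive, and we have not optimized the constant $C_W$. Theorem 2 assumes that the blocklength is known. Theorem 4(b) concerns codes near capacity on one channel, so it leaves open that particular channels or codes need fewer than $nM$ training blocks.

## References

[1] V. Misra and T. Weissman, "Unsupervised learning and universal communication," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

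[2] A. Orlitsky, N. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, no. 7, pp. 1469–1481, 2004.

[3] R. K. Raman and L. R. Varshney, "Universal joint image clustering and registration using partition information," arXiv:1701.02776, 2017.

[4] Y. Chachamovitz and N. Weinberger, "Error exponent bounds for optimal short-read clustering," arXiv:2606.21218, 2026.

[5] V. D. Goppa, "Nonprobabilistic mutual information without memory," *Probl. Control Inf. Theory*, vol. 4, pp. 97–102, 1975.

[6] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," *IEEE Trans. Inf. Theory*, vol. 44, no. 5, pp. 1726–1745, 1998.

[7] P. Singh, P. Krishnan, and A. Yardi, "Blind identification of channel codes: A subspace-coding approach," arXiv:2601.15903, 2026.

[8] E. Romanov, T. Bendory, and O. Ordentlich, "On the role of channel capacity in learning Gaussian mixture models," in *Proc. Conf. Learning Theory*, 2022, arXiv:2202.07707.

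[9] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, vol. 37, pp. 3099–3132, 2009.

[10] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman, "Identification of mixtures of discrete product distributions in near-optimal sample and time complexity," arXiv:2309.13993, 2023.

[11] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

[12] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
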